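\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\TBCRB}{\mathrm{TBCRB}}
\newcommand{\BCRB}{\mathrm{BCRB}}
\newcommand{\DB}{\mathrm{DB}}

\begin{document}

\title{Query Cost of the Tighter Bayesian Cramér-Rao Bound:\\ Exponential to Evaluate, Nearly Linear to Match}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tighter Bayesian Cramér-Rao bound (TBCRB) is the average of the inverse of the posterior Fisher information matrix $J_x$. We study its cost when a model is accessed through joint samples and evaluations of the joint density. We consider one coordinate of a vector parameter, a small fixed additive accuracy, and models with $[J_x^{-1}]_{11}\le1$ and $\tr(J_x)\|J_x^{-1}\|\le\Lambda$. In the worst case, evaluating the TBCRB takes $2^{\Omega(\Lambda)}$ queries, and so does evaluating the minimum mean-square error (MMSE). Nevertheless, $O(\Lambda\ln\Lambda)$ queries suffice to find, at any fixed confidence level, a lower bound on the MMSE that reaches the TBCRB up to that accuracy. This bound is obtained from the displacement of a Metropolis chain started at the simulated parameter. It requires no mixing, no log-concavity, and no smoothness beyond finite Fisher information. The same construction dominates regularized forms of the tighter Weiss-Weinstein bounds with given test points. Finally, an example in dimension of order $\Lambda$ shows that, for large $\Lambda$, every algorithm needs at least $\Lambda/(\ln\Lambda)^{11}$ queries to match the TBCRB in this sense. The cost of matching is thus determined up to logarithmic factors.
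\end{abstract}

\section{Introduction}

\subsection{Background on tighter bounds and their computation}

Lower bounds on the mean-square error are used in Bayesian estimation because the minimum mean-square error (MMSE) is expensive: it involves a posterior integral for every observation. The classical bounds of the Weiss-Weinstein family \cite{WW88} avoid these integrals. They are built from expectations under the joint law of the observation $x$ and the parameter $\theta$, which can be estimated by plain simulation. The best known is the Bayesian Cramér-Rao bound (BCRB) \cite{VT68}. It equals $(\E J_x)^{-1}$, where $J_x$ is the Fisher information matrix of the posterior, and it is often loose.

Chaumette and Fritsche \cite{CF18} tightened every bound of this family by applying the covariance inequality under the posterior and averaging afterwards. Bacharach, Fritsche, Orguner and Chaumette \cite{BFOC19} extended this to vector parameters. The BCRB then becomes the tighter BCRB (TBCRB), $\E[J_x^{-1}]$, which they show to be asymptotically attained in an example where the BCRB is not. They also point out that the tighter bounds can be written with integrals of the joint density alone \cite[Sec.~III-A]{BFOC19}. However, the matrix inverse now stands between two integrations, so a posterior integral has returned. This raises the question of whether the gain can be obtained more cheaply than the MMSE itself.

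Other improvements of the BCRB use weighting or augmentation functions \cite{BMZ87,CRE17,You26}, and a suitable weight yields an asymptotically tight bound \cite{AT24}. Ziv-Zakai bounds rely on hypothesis tests and, for vector parameters, on a search over test points \cite{JDC24}. Recent computational work estimates the classical BCRB in high dimension \cite{SC26}. To our knowledge, none of these works gives a procedure that is guaranteed to reach the TBCRB, for general multimodal posteriors, at a cost polynomial in the dimension. Nor are we aware of a lower bound on that cost.

The present paper makes three contributions. They concern the number of samples and density evaluations needed for one coordinate of $\theta$, at a small fixed accuracy, over normalized models whose posterior information matrix has condition number at most $\Lambda$ (Definitions \ref{def:class} and \ref{def:tasks}). First, we introduce a lower bound that matches the TBCRB with $O(\Lambda\ln\Lambda)$ queries. Second, we show that the TBCRB and the MMSE each take exponentially many queries to evaluate. A tractable quantity thus lies between two intractable ones, as in the sandwich theorem for the Lovász number of a graph \cite{Knu94}. Third, we show that the cost of our bound is optimal among all algorithms, up to logarithmic factors.

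Several ingredients come from earlier work. A simulated parameter is an exact posterior sample, and can be used to start a Markov chain in equilibrium. This is exploited in \cite{Gew04,GGA15} and in the planting method of statistical physics \cite{ZK16}. The resolvent and dual norm of Section \ref{sec:cov} are standard for reversible chains \cite{KV86}, and bounding that norm by the energy of a flow is Thomson's principle \cite{LP16}. Our step size has the order found in \cite{RGG97} for product densities. The new step is a flow that recovers the inverse Fisher matrix, with constant close to one, from steps of finite size under a first-derivative assumption only.

The likelihood-ratio recursion of Section \ref{sec:opt} is in the spirit of \cite{SEAR17}, and the use of a long hidden chain was suggested by the sublinear estimators of \cite{KV18}. Query lower bounds for log-concave sampling are given in \cite{CDLLN24}. They do not cover our setting, in which the algorithm receives exact samples.

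Section \ref{sec:cov} introduces the new bound and relates it to the tighter Weiss-Weinstein family. Section \ref{sec:match} treats the TBCRB. Sections \ref{sec:hard} and \ref{sec:opt} give the two lower bounds on the number of queries, and Section \ref{sec:end} concludes.

\subsection{Notations, definitions and assumptions}

The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\succeq$ is the positive semi-definite order. The first basis vector of $\R^K$ is denoted by $a$, and $u_+=\max(u,0)$. The letters $c,C,C_0$ denote positive absolute constants.

A model is a joint density $p(x,\theta)$, with $\theta\in\R^K$ and $\E|\theta|^2<\infty$. The observation may be continuous or discrete. Our examples use integer observations, which can be made continuous by adding an independent uniform variable on $[0,1)$. We write $p_x$ for the posterior density. The model is \emph{regular} if, for almost every $x$, the function $\psi=\sqrt{p_x}$ belongs to the Sobolev space $H^1(\R^K)$. The matrix $J_x=4\int\nabla\psi\nabla\psi^\top d\theta$ is then finite and positive definite. We set
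\begin{equation}
\MMSE=\E[\Cov(\theta\mid x)],\qquad \TBCRB=\E[J_x^{-1}],\qquad \BCRB=(\E J_x)^{-1}.
\end{equation}

\begin{definition}\label{def:class}
For $\Lambda\ge1$, the class $\mathcal C(\Lambda)$ consists of the regular models such that, for almost every $x$,
\begin{equation}
\tr(J_x)\,\|J_x^{-1}\|\le\Lambda,\qquad a^\top J_x^{-1}a\le1 .
\end{equation}
\end{definition}

The first condition implies $K\le\Lambda$. It holds with $\Lambda=K\kappa$ if the eigenvalues of each $J_x$ are within a factor $\kappa$ of one another. The second condition sets the scale on which errors are measured.

A \emph{query} is either a fresh sample $(x,\theta)$ from the model, or the exact value of $p(x,\theta)$ at a chosen point. Algorithms may be adaptive and randomized. They know $K$, $\Lambda$ and the observation space, and only their queries are counted.

\begin{definition}\label{def:tasks}
An algorithm with output $\beta$ \emph{evaluates} the TBCRB to accuracy $\varepsilon$ if, for every model in $\mathcal C(\Lambda)$, we have $|\beta-\TBCRB_{11}|\le\varepsilon$ with probability at least $2/3$. Evaluation of the MMSE is defined in the same way. The algorithm \emph{matches} the TBCRB to accuracy $\varepsilon$ if, for every model in $\mathcal C(\Lambda)$, with probability at least $2/3$,
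\begin{equation}
\TBCRB_{11}-\varepsilon\le\beta\le\MMSE_{11}.
\end{equation}
\end{definition}

Section \ref{sec:opt} uses the following standard facts.
\begin{itemize}
\item[(F1)] If $\zeta$ is a standard Gaussian vector and $F\ge0$ is $L$-Lipschitz, then $(\E F(\zeta)^r)^{1/r}\le\E F(\zeta)+CL\sqrt r$ for $r\ge1$ \cite{Ver18}.
\item[(F2)] A $K\times K$ standard Gaussian matrix has operator norm at most $2.5\sqrt K$, except with probability $2e^{-cK}$. A standard Gaussian vector in $\R^d$ has squared norm in $[d/2,2d]$, except with probability $2e^{-cd}$ \cite{Ver18}.
\item[(F3)] If a smooth positive density $p$ satisfies $-\nabla^2\ln p\succeq A$ everywhere, for a fixed positive definite $A$, then its covariance is at most $A^{-1}$ \cite{BL76}.
\end{itemize}

\section{A displacement form of the tighter covariance inequality}\label{sec:cov}

\subsection{The displacement bound}

Let $\nu$ be a symmetric probability measure on $\R^K$, and let $n>0$. One \emph{trial} consists of the following steps.
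\begin{enumerate}
\item Draw $(x,\theta^{(0)})$ from the model.
\item Draw an independent integer $T$ with $\Pr(T=k)=n^k/(n+1)^{k+1}$, $k\ge0$.
\item Run $T$ Metropolis steps. From $\theta$, draw $y\sim\nu$ and move to $\theta+y$ with probability $\min\{1,p(x,\theta+y)/p(x,\theta)\}$. Otherwise stay at $\theta$.
\end{enumerate}
Since $\E T=n$, a trial uses at most $n+2$ queries on average. For $g:\R^K\to\R^L$ with $\E|g(\theta)|^2<\infty$, we define the \emph{displacement bound}
\begin{equation}
\DB(g)=\tfrac12\,\E\Big[\big(g(\theta^{(T)})-g(\theta^{(0)})\big)\big(g(\theta^{(T)})-g(\theta^{(0)})\big)^\top\Big].
\end{equation}

For a fixed $x$, we work in the complex space $L^2(p_x)$, with $\langle u,v\rangle=\int u\bar v\,p_x\,d\theta$. Let $P$ be the Metropolis transition operator and $\mathcal L=I-P$. By detailed balance, $\mathcal L$ is bounded and self-adjoint, with
\begin{equation}\label{eq:dir}
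\langle u,\mathcal Lu\rangle=\frac12\iint|u(\theta+y)-u(\theta)|^2\,\pi(\theta,y)\,d\theta\,\nu(dy),
\qquad \pi(\theta,y)=\min\{p_x(\theta),p_x(\theta+y)\}.
\end{equation}
The \emph{energy} $\mathcal E_x(\varphi)\in[0,\infty]$ of $\varphi\in L^2(p_x)$ is the least constant such that $|\langle u,\varphi\rangle|^2\le\mathcal E_x(\varphi)\langle u,\mathcal Lu\rangle$ for all $u\in L^2(p_x)$.

\begin{theorem}[Displacement covariance inequality]\label{thm:cov}
Let $f,\varphi\in L^2(p_x)$ with $\varphi\ne0$, and let $D_x(f)=\frac12\E[|f(\theta^{(T)})-f(\theta^{(0)})|^2\mid x]$. Then
\begin{equation}\label{eq:scalar}
\operatorname{Var}(f\mid x)\ \ge\ D_x(f)\ \ge\ \frac{|\langle f,\varphi\rangle|^2}{\|\varphi\|^2+\mathcal E_x(\varphi)/n}.
\end{equation}
Consequently, let $\phi(x,\cdot)$ be a vector of $M$ real functions in $L^2(p_x)$, and set $R_x=\E[g\phi^\top\mid x]$ and $Q_x=\E[\phi\phi^\top\mid x]$. Suppose that symmetric matrices $\Gamma_x$ satisfy $\mathcal E_x(b^\top\phi)\le b^\top\Gamma_xb$ for all $b\in\R^M$, and that $Q_x+\Gamma_x/n$ is invertible. Then
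\begin{equation}\label{eq:matrix}
\E[\Cov(g\mid x)]\ \succeq\ \DB(g)\ \succeq\ \E\big[R_x(Q_x+\Gamma_x/n)^{-1}R_x^\top\big].
\end{equation}
The left inequality holds for every model and involves no assumption on $\phi$.
\end{theorem}

\begin{IEEEproof}
Summing a geometric series gives $G:=\E[P^T]=(I+n\mathcal L)^{-1}$. Given $x$, the chain starts from its stationary law $p_x$, so $D_x(f)=\langle f,(I-G)f\rangle$. The operator $G$ is positive semi-definite, and $D_x(f)$ is unchanged when $f$ is centered. This proves the left inequality of \eqref{eq:scalar}.

Next, let $u=Gf$, so that $f=u+n\mathcal Lu$. Then
\[
D_x(f)=n\langle u,\mathcal Lu\rangle+\|n\mathcal Lu\|^2 .
\]
If $\mathcal E_x(\varphi)$ is finite, we also have
\[
|\langle f,\varphi\rangle|\le\sqrt{\mathcal E_x(\varphi)/n}\,\sqrt{n\langle u,\mathcal Lu\rangle}+\|\varphi\|\,\|n\mathcal Lu\|.
\]
The Cauchy-Schwarz inequality in $\R^2$ gives the right inequality of \eqref{eq:scalar}. To obtain \eqref{eq:matrix}, fix $v\in\R^L$, take $f=v^\top g$ and $\varphi=v^\top R_x(Q_x+\Gamma_x/n)^{-1}\phi$, and average over $x$.
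\end{IEEEproof}

Without the term $\Gamma_x/n$, the right side of \eqref{eq:matrix} is the tighter bound of \cite[Thm.~2]{BFOC19}. The middle term is an ordinary expectation over trials, and none of the matrices $R_x$, $Q_x$, $\Gamma_x$ has to be computed.

\subsection{Tighter Weiss-Weinstein and Bobrovsky-Zakai bounds}

Fix test points $h_1,\dots,h_M\in\R^K$ and exponents $s_1,\dots,s_M\in[0,1]$. Let $F_i(\theta)=p_x(\theta+h_i)^{s_i}p_x(\theta)^{1-s_i}$ where $\pi(\theta,h_i)>0$, and $F_i(\theta)=0$ elsewhere. On the support of $p_x$, the functions
\begin{equation}
\phi_i(x,\theta)=\frac{F_i(\theta)-F_i(\theta-h_i)}{p_x(\theta)}
\end{equation}
generate the Weiss-Weinstein bound, and the Bobrovsky-Zakai bound when $s_i=1$ \cite{CRE17}.

\begin{proposition}\label{prop:ww}
Let $\nu=\frac1{2M}\sum_i(\delta_{h_i}+\delta_{-h_i})$, and suppose that the numbers $\eta_i=\int F_i(\theta)^2/\pi(\theta,h_i)\,d\theta$ are finite, with $0/0=0$. Then one may take $\Gamma_x=2M\operatorname{diag}(\eta_1,\dots,\eta_M)$ in Theorem \ref{thm:cov}. In particular, if all $s_i=1/2$, every model satisfies
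\begin{equation}
\DB(g)\succeq\E\big[R_x\big(Q_x+(4M/n)I\big)^{-1}R_x^\top\big].
\end{equation}
\end{proposition}

\begin{IEEEproof}
Finiteness of $\eta_i$ implies $\phi_i\in L^2(p_x)$ and justifies the change of variable
\[
\langle u,\phi_i\rangle=-\int\big(u(\theta+h_i)-u(\theta)\big)F_i(\theta)\,d\theta .
\]
By \eqref{eq:dir}, $\sum_i\int|u(\theta+h_i)-u(\theta)|^2\pi(\theta,h_i)\,d\theta=2M\langle u,\mathcal Lu\rangle$. The Cauchy-Schwarz inequality then gives $\mathcal E_x(b^\top\phi)\le2M\sum_ib_i^2\eta_i$. For $s_i=1/2$, we have $\eta_i\le\int\max\{p_x(\theta),p_x(\theta+h_i)\}\,d\theta\le2$.
\end{IEEEproof}

\section{Matching the tighter Bayesian Cramér-Rao bound}\label{sec:match}

\subsection{Displacement and posterior Fisher information}

From now on $g(\theta)=\theta$, and $\Delta=\theta^{(T)}-\theta^{(0)}$. In place of the score, we apply Theorem \ref{thm:cov} to a weighted average of Weiss-Weinstein functions, whose energy can be controlled by $J_x$ alone. The result is stated for a bounded function of $\Delta$, which will also control the Monte Carlo error.

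\begin{theorem}\label{thm:fisher}
Consider a regular model. Suppose that $\nu\ge w\,\mathcal N(0,h^2I)$ as measures, with $w,h>0$, and set
\[
H_x=\Big(1+\frac8{wn}\Big)J_x+\frac4{wnh^2}\,I .
\]
Then, for almost every $x$ and every $\omega\in\R^K$,
\begin{equation}\label{eq:cos}
\E[1-\cos(\omega^\top\Delta)\mid x]\ \ge\ \Big(1-\frac{h^2\tr J_x}4-\frac{h^2|\omega|^2}8\Big)_+^2\ \frac{\omega^\top H_x^{-1}\omega}{1+\omega^\top H_x^{-1}\omega}.
\end{equation}
In particular,
\begin{equation}\label{eq:quad}
\MMSE\ \succeq\ \tfrac12\E[\Delta\Delta^\top]\ \succeq\ \E\big[(1-h^2\tr J_x/4)_+^2\,H_x^{-1}\big].
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $x$ and drop it from the notation. Fix $b\in\R^K$, and write $\partial_b$ for the derivative along $b$ and $\|\cdot\|_2$ for the norm of $L^2(d\theta)$.

\emph{1) The generating function.} Let $\psi=\sqrt p$ and $\rho(y)=\int\psi(\theta)\psi(\theta+y)\,d\theta$. Since $\psi\in H^1$, the map $y\mapsto\psi(\cdot+y)$ is $C^1$ into $L^2(d\theta)$, and
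\[
1-\rho(y)=\tfrac12\|\psi(\cdot+y)-\psi\|_2^2\le\tfrac12\|y^\top\nabla\psi\|_2^2=y^\top Jy/8 .
\]
Thus $\chi(y):=(1-y^\top Jy/8)_+\le\rho(y)$. Let $\gamma$ be the density of $\mathcal N(0,h^2I)$, and let $r=\gamma\chi^2$. This function is even, $C^1$ and compactly supported. Integrals in $y$ that involve $1/\rho$ are taken over the ellipsoid $\{\chi>0\}$. Define $\tilde\psi(\theta)=\psi(\theta)e^{i\omega^\top\theta/2}$ and
\begin{equation}
F(\theta,y)=-\partial_br(y)\,\frac{\tilde\psi(\theta)\tilde\psi(\theta+y)}{\rho(y)},\qquad
\varphi(\theta)=\frac1{p(\theta)}\int F(\theta,y)\,dy\quad\text{where }p(\theta)>0 .
\end{equation}

\emph{2) Its norm.} Put $A^2=b^\top Jb+(\omega^\top b)^2=4\|\partial_b\tilde\psi\|_2^2$ and $\Psi(y)=\tilde\psi(\cdot+y)/\rho(y)$. Since $\int\psi\,\partial_b\psi=0$,
\[
\partial_b\rho(y)=\int\big(\psi(\theta)-\rho(y)\psi(\theta+y)\big)\,\partial_b\psi(\theta+y)\,d\theta,
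\]
so that $(\partial_b\rho)^2\le(1-\rho^2)A^2/4$. The inner product of $\partial_b\tilde\psi$ and $\tilde\psi$ has zero real part. Hence
\[
\|\partial_b\Psi\|_2^2=\frac{A^2}{4\rho^2}+\frac{(\partial_b\rho)^2}{\rho^4}\le\frac{A^2}{4\rho^4}.
\]
Because $\chi\le\rho$, the function $r\Psi$ vanishes at the boundary of the ellipsoid, and both $(\partial_br)\Psi$ and $r\,\partial_b\Psi$ are bounded inside it. We may therefore integrate by parts:
\begin{equation}\label{eq:norm}
\|\varphi\|\le\Big\|\int(\partial_br)\Psi\,dy\Big\|_2=\Big\|\int r\,\partial_b\Psi\,dy\Big\|_2\le\frac A2\int\gamma\,\frac{\chi^2}{\rho^2}\,dy\le\frac A2 .
\end{equation}

\emph{3) Its energy.} We have $F(\theta+y,-y)=-F(\theta,y)$. For $u\in L^2(p)$, we also have $\iint|u(\theta)F(\theta,y)|\,d\theta\,dy\le\|u\|\int|\partial_br|/\rho\,dy<\infty$. It follows that
\begin{equation}\label{eq:flow}
\langle u,\varphi\rangle=-\frac12\iint\big(u(\theta+y)-u(\theta)\big)\overline{F(\theta,y)}\,d\theta\,dy .
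\end{equation}
Apply the Cauchy-Schwarz inequality with weight $\pi\gamma$. By \eqref{eq:dir}, the assumption on $\nu$, and the bound $\int p(\theta)p(\theta+y)/\pi(\theta,y)\,d\theta\le2$,
\[
\mathcal E(\varphi)\le\frac1{2w}\iint\frac{|F|^2}{\pi\gamma}\,d\theta\,dy\le\frac1w\int\frac{(\partial_br)^2}{\gamma\rho^2}\,dy .
\]
On the ellipsoid, $\partial_br=-\gamma\chi\,(\chi\,b^\top y/h^2+b^\top Jy/2)$, and
\[
\Big(\chi\frac{b^\top y}{h^2}+\frac{b^\top Jy}2\Big)^2\le\Big(\chi^2+\frac{y^\top Jy}8\Big)\Big(\frac{(b^\top y)^2}{h^4}+2b^\top Jb\Big).
\]
The first factor on the right is at most one. Using $\chi\le\rho$ again, we obtain
\begin{equation}\label{eq:energy}
\mathcal E(\varphi)\le\frac1w\Big(\frac{|b|^2}{h^2}+2b^\top Jb\Big).
\end{equation}

\emph{4) Its correlation with $f(\theta)=e^{i\omega^\top\theta}$.} In \eqref{eq:flow}, the integral over $\theta$ cancels the factor $1/\rho(y)$. This leaves
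\[
\langle f,\varphi\rangle=i\int\sin(\omega^\top y/2)\,\partial_br(y)\,dy=-\frac i2(\omega^\top b)Z,\qquad Z=\int r(y)\cos(\omega^\top y/2)\,dy .
\]
For all $y$, we have $\chi^2\cos(\omega^\top y/2)\ge1-y^\top Jy/4-(\omega^\top y)^2/8$. Therefore $Z\ge1-h^2\tr J/4-h^2|\omega|^2/8$.

\emph{5) Conclusion.} We may assume that $\omega\ne0$ and $Z>0$. Take $b=H^{-1}\omega$. Substituting \eqref{eq:norm} and \eqref{eq:energy} into \eqref{eq:scalar} gives
\[
\E[1-\cos(\omega^\top\Delta)\mid x]=D_x(f)\ge\frac{Z^2(\omega^\top b)^2}{b^\top Hb+(\omega^\top b)^2},
\]
which implies \eqref{eq:cos}. For the right inequality of \eqref{eq:quad}, use $1-\cos u\le u^2/2$, replace $\omega$ by $t\omega$, divide by $t^2$, let $t\to0$, and average over $x$. The left inequality is part of Theorem \ref{thm:cov}.
\end{IEEEproof}

For instance, suppose that $J_x\succeq\lambda I$ and $\tr J_x\le\Lambda\lambda$ for a known $\lambda>0$, and let $0<\varepsilon<1$. Take $\nu=\mathcal N(0,h^2I)$ with $h^2=\varepsilon/(\Lambda\lambda)$, and $n=24\Lambda/\varepsilon^2$. Then $H_x\preceq(1+\varepsilon/2)J_x$, and \eqref{eq:quad} gives the matrix inequality
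\begin{equation}
\MMSE\ \succeq\ \tfrac12\E[\Delta\Delta^\top]\ \succeq\ (1-\varepsilon)\,\TBCRB .
\end{equation}
This holds even if the chain almost never leaves the posterior mode in which it starts.

\subsection{Number of queries}

\begin{theorem}\label{thm:alg}
Let $\Lambda\ge1$ and $\varepsilon,\delta\in(0,1)$. There is an algorithm that uses
\[
O\big(\Lambda\,\varepsilon^{-6}\ln(2\Lambda/\varepsilon)\ln(2/\delta)\big)
\]
queries on average and has the following property. For every model, with probability at least $1-\delta$, its output satisfies $\beta\le\MMSE_{11}$, and also $\beta\ge\TBCRB_{11}-5\varepsilon$ if the model is in $\mathcal C(\Lambda)$.
\end{theorem}

\begin{IEEEproof}
Let $k_*=\lceil\log_2(\Lambda/\varepsilon)\rceil$ and $w=1/(k_*+1)$. Run trials with
\[
\nu=w\sum_{k=0}^{k_*}\mathcal N(0,\varepsilon2^{-k}I),\qquad n=\frac{16\Lambda}{w\varepsilon^2},
\]
and record $X=(1-\cos(\sqrt\varepsilon\,\Delta_1))/\varepsilon\in[0,2/\varepsilon]$. Since $X\le\Delta_1^2/2$, Theorem \ref{thm:cov} gives $\E X\le\MMSE_{11}$ for every model.

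Now let the model be in $\mathcal C(\Lambda)$, and put $t_x=a^\top J_x^{-1}a\le1$. We claim that $\E[X\mid x]\ge t_x-3\varepsilon$. This is clear if $t_x<\varepsilon$. Otherwise,
\[
1\le1/t_x\le\tr J_x\le\Lambda/t_x\le\Lambda/\varepsilon ,
\]
so one of the variances $h^2=\varepsilon2^{-k}$ satisfies $\varepsilon/2<h^2\tr J_x\le\varepsilon$. Since $(\tr J_x)I\preceq\Lambda J_x$, the corresponding matrix $H_x$ obeys
\[
J_x\preceq H_x\preceq\Big(1+\frac{16\Lambda}{wn\varepsilon}\Big)J_x=(1+\varepsilon)J_x .
\]
Inequality \eqref{eq:cos} with $\omega=\sqrt\varepsilon\,a$ gives $\E[X\mid x]\ge(1-\varepsilon)(1+\varepsilon)^{-2}t_x\ge t_x-3\varepsilon$, as claimed.

Finally, average $\lceil2\varepsilon^{-4}\ln(2/\delta)\rceil$ independent copies of $X$. By Hoeffding's inequality, the average is within $\varepsilon$ of $\E X$ with probability at least $1-\delta$. Output the average minus $\varepsilon$.
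\end{IEEEproof}

To bound the number of queries deterministically, take $\delta=1/4$, and stop with output $0$ if twelve times the bound on their mean is reached. At any fixed accuracy, the TBCRB is thus matched with $O(\Lambda\ln\Lambda)$ queries as $\Lambda\to\infty$.

\section{Exponential cost of evaluating the TBCRB and the MMSE}\label{sec:hard}

The output of Theorem \ref{thm:alg} may lie anywhere between the two ends of the interval. We now show that neither end can be located cheaply.

\begin{theorem}\label{thm:hard}
Let $\Lambda\ge40$. Every algorithm that evaluates the TBCRB on $\mathcal C(\Lambda)$ to accuracy $1/5$ needs at least $c\,2^{\Lambda/4}$ queries in the worst case. This remains true if the algorithm is given the prior, the law of $x$, the BCRB and $\MMSE_{11}$, and if each evaluation also returns $\nabla_\theta p(x,\theta)$. The same statement holds with the roles of the TBCRB and the MMSE exchanged.
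\end{theorem}

\begin{IEEEproof}
\emph{1) The models.} Let $K=\lfloor\Lambda/2\rfloor$ and $N=2^{K-2}$. Write $\theta=(t,z)\in\R\times\R^{K-1}$. For each of the $2N$ \emph{cells} $u\in\{0,1\}^{K-1}$, let $B_u(z)$ be the product density whose $k$-th factor is $\pi^{-1}\sin^2(z_k/2)$ on $[2\pi u_k,2\pi(u_k+1)]$. (Here $\pi$ is the usual constant.) These densities have essentially disjoint supports and Fisher matrix $I$. We call $u_1$ the \emph{type} of the cell.

Split the cells into $N$ pairs, and label the pairs by $x\in\{1,\dots,N\}$. For two Gaussian densities $f_0,f_1$ on $\R$, set
\begin{equation}
p(x,\theta)=\frac1{2N}\sum_{u\text{ with label }x}f_{u_1}(t)\,B_u(z).
\end{equation}
The pairing is \emph{pure} if partners always have the same type, and \emph{mixed} if they never do. The prior and the law of $x$ do not depend on the pairing. By disjointness of the supports, $J_x=\operatorname{diag}(j_x,1,\dots,1)$, where $j_x$ is the average inverse variance of the two Gaussians attached to $x$. Hence the BCRB does not depend on the pairing either.

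First take $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(0,1/K)$. The models are in $\mathcal C(2K)$, and $\MMSE_{11}=(1+1/K)/2$ for every pairing. On the other hand,
\[
\TBCRB_{11}=\frac{1+1/K}2\quad\text{(pure)},\qquad\TBCRB_{11}=\frac2{K+1}\quad\text{(mixed)}.
\]
The difference exceeds $2/5$, since $K\ge20$.

Next take $f_0=\mathcal N(-1,1)$ and $f_1=\mathcal N(1,1)$. Now $J_x=I$ for every pairing, whereas $\MMSE_{11}$ equals $1$ for pure pairings and $2$ for mixed ones. In both cases, it is enough to show that a uniformly random labeled pure pairing cannot be distinguished from a mixed one.

\emph{2) Indistinguishability.} A sample can be generated from a uniform cell and its label. A value or a gradient can be computed from the answer to one question of the form ``does cell $u$ have label $x$?''. Fix a deterministic algorithm making $q\le N/2$ such queries. We compare each ensemble with an ideal oracle, which samples independent uniform pairs $(x,u)$ and answers yes only for pairs already sampled.

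Call an ideal transcript \emph{good} if the sampled labels are distinct, the sampled cells are distinct, and no sampled pair was denied earlier. It is good with probability $1-O(q^2/N)$. A good transcript with $s$ samples has ideal probability $(2N)^{-s}N^{-s}$.

In either ensemble, two given cells are partners with probability at most $1/(N-1)$. By symmetry of the labels, the $s$ sampled cells therefore carry the prescribed labels with probability at least $(1-s^2/(N-1))N^{-s}$. Given this event, each denied pair is in fact correct with probability at most $1/(N-s)$. Indeed, its cell must be unsampled. If its label is also unsampled, use symmetry among the unsampled labels. Otherwise, use symmetry among the unsampled cells of the same type.

Each good transcript thus has real probability at least $1-O(q^2/N)$ times its ideal probability. Both ensembles are within total variation $O(q^2/N)$ of the ideal oracle, and hence of each other. This extends to randomized algorithms by averaging. Success with probability $2/3$ requires total variation at least $1/3$, so $q\ge c\sqrt N$.
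\end{IEEEproof}

In the first family, the pure models attain the TBCRB for $\theta_1$, while the mixed models satisfy $\TBCRB=\BCRB$. Deciding efficiency in the sense of \cite[Def.~1]{BFOC19}, or the equality condition of \cite[Sec.~III-C]{BFOC19}, therefore also takes exponentially many queries.

\section{An example showing that the cost of matching is nearly optimal}\label{sec:opt}

In this section, the first coordinate is tied to a chain of hidden directions. If the far end of the chain is free, the whole chain can slide and the TBCRB is large. If it is anchored, the MMSE is small. We show that the information available to an algorithm decays geometrically along the chain, so that it cannot tell the two cases apart. Four propositions prepare the main result, Theorem \ref{thm:opt}.

\subsection{The observation model and its bounds}

Let $d$ be a sufficiently large integer. Asymptotic notation refers to $d\to\infty$. Set
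\begin{equation}
\ell=\ln d,\quad m=\lceil\log_2d\rceil+1,\quad K=md+1,\quad\mu=10m,\quad\sigma=\frac1{6\sqrt K},\quad q=\Big\lfloor\frac d{\ell^{19/2}}\Big\rfloor .
\end{equation}
Split $\R^K$ into the first coordinate and $m$ blocks of size $d$. Let $\Xi=(\xi_1,\dots,\xi_m,e_1,\dots,e_{m+1})$ be standard Gaussian, with $\xi_j\in\R^d$ and $e_j\in\R$. Put $u_0=a$ and $u_{m+1}=0$. For $1\le j\le m$, let $u_j$ be $\xi_j/\sqrt d$ placed in block $j$. The links of the chain are $v_j=\mu(u_{j-1}-u_j)$, for $1\le j\le m+1$.

Let $\mathcal H=\R^{K\times K}\oplus\R^K$, with its Euclidean inner product and norm $|\cdot|$, and let $\Phi(\theta)=(\sigma\theta\theta^\top,\theta)\in\mathcal H$. Draw the true parameter $\theta^*\sim\mathcal N(0,I)$ and a standard Gaussian $W\in\mathcal H$, independently of each other and of $\Xi$. The data $D$ consist of $\xi_1,\dots,\xi_m$ and
\begin{equation}
(Y,y)=\Phi(\theta^*)+W,\qquad o_j=v_j^\top\theta^*+e_j\quad(1\le j\le M).
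\end{equation}
Here $M=m$ in the \emph{free} case and $M=m+1$ in the \emph{anchored} case. The role of $(Y,y)$ is to mask the chain in exact values of the density. We write $p_D$ and $J_D$ for the posterior and its Fisher matrix.

\begin{proposition}\label{prop:model}
In each case there is a set $\mathcal G$ of data, of probability at least $1-Cme^{-cd}$, on which $p_D$ is strongly log-concave and
\begin{equation}
\tr(J_D)\|J_D^{-1}\|\le5K,\qquad a^\top J_D^{-1}a\le\frac4m .
\end{equation}
On $\mathcal G$, the free case satisfies $a^\top J_D^{-1}a\ge1/(12m)$, and the anchored case satisfies $\operatorname{Var}(\theta_1\mid D)\le1/(50m)$.
\end{proposition}

\begin{IEEEproof}
Define $\mathcal G$ by the conditions $\|Y\|\le3\sqrt K$, $\E[|\theta|^2\mid D]\le6K$, and $1/2\le|u_j|^2\le2$ for $1\le j\le m$. The probability bound follows from (F2) and, for the second condition, from Markov's inequality together with
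\[
\E\exp\big(\E[|\theta|^2\mid D]/4\big)\le\E\exp(|\theta^*|^2/4)=2^{K/2}.
\]
With $V=\sum_{j\le M}v_jv_j^\top$,
\[
-\nabla^2\ln p_D(\theta)=2I+V-\sigma(Y+Y^\top)+\sigma^2\big(2|\theta|^2I+4\theta\theta^\top\big).
\]
On $\mathcal G$, this matrix is at least $I+V$. Its posterior mean is $J_D$, so $I+V\preceq J_D\preceq4I+V$. Since $\tr V\le4\mu^2(m+1)\le K$, the condition number is at most $5K$.

For $\theta\in\R^K$, put $t_j=u_j^\top\theta$. Then $\theta^\top V\theta=\mu^2\sum_{j\le M}(t_{j-1}-t_j)^2$. For $1\le j\le m$, this gives $t_0^2\le2t_j^2+2m\mu^{-2}\theta^\top V\theta$. Averaging over $j$ and using $\sum_{j=1}^mt_j^2\le2|\theta|^2$, we get $t_0^2\le(4/m)\,\theta^\top(I+V)\theta$. Hence $a^\top(I+V)^{-1}a\le4/m$.

In the free case, the vector $b=\sum_{j=0}^mu_j/|u_j|^2$ satisfies $Vb=0$, $a^\top b=1$ and $|b|^2\le3m$. Therefore $a^\top J_D^{-1}a\ge1/(b^\top J_Db)\ge1/(12m)$.

In the anchored case, $t_{m+1}=0$ gives $t_0^2\le(m+1)\mu^{-2}\theta^\top V\theta$. Thus $a^\top(I+V)^{-1}a\le1/(50m)$, and (F3) concludes the proof.
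\end{IEEEproof}

\subsection{Information carried by density ratios}

We first study a simplified \emph{ratio experiment}. A sample query creates an independent instance $(\theta^*,D)$ and reveals only $\theta^*$. An evaluation specifies an existing instance and a point $\theta$, and returns $p_D(\theta)/p_D(\theta^*)$. Expanding the squares gives
\begin{equation}\label{eq:ratio}
\ln\frac{p_D(\theta)}{p_D(\theta^*)}=\Big\langle W+\sum_{j\le M}S_j,\ \Phi(\theta)-\Phi(\theta^*)\Big\rangle-\frac{|\theta|^2-|\theta^*|^2}2-\frac{|\Phi(\theta)-\Phi(\theta^*)|^2}2,
\end{equation}
where
\[
S_j=\Big(-\frac{v_jv_j^\top}{2\sigma},\ (v_j^\top\theta^*+e_j)\,v_j\Big)\in\mathcal H,\qquad1\le j\le m+1 .
\]
The last two terms of \eqref{eq:ratio} are known to the algorithm. An evaluation is therefore a linear measurement of $W+\sum_{j\le M}S_j$.

Let $\Pi_t$ be the orthogonal projector onto the span of the first $t$ vectors $\Phi(\theta)-\Phi(\theta^*)$ measured in a given instance. We may assume that these vectors are linearly independent, since the answer to a dependent one is already known. When a strategy makes fewer than $t$ evaluations, we extend it arbitrarily. Finally, set $\alpha=12K\mu^4/d^2=O(\ell^5/d)$, and note that $\alpha\ell^4q\to0$.

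\begin{proposition}\label{prop:tail}
Fix $\theta^*$ with $|\theta^*|^2\le2K$, and fix $t\ge1$ evaluation points. For $2\le j\le m+1$ and $r\ge1$,
\begin{equation}
\Pr\big(|\Pi_tS_j|^2>C_0\,\alpha\,r(t+r)\big)\le e^{-r}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
For $j\ge2$, we can write $v_j=B\Xi$ and $v_j^\top\theta^*+e_j=k^\top\Xi$, where $B$ and $k$ are deterministic, $\|B\|\le\mu/\sqrt d$ and $|k|^2\le3K\mu^2/d$. Thus $S_j=\mathcal T(\Xi\Xi^\top)$, where
\[
\mathcal T(X)=\big(-BXB^\top/(2\sigma),\ BXk\big),\qquad|\mathcal T(X)|^2\le\alpha\|X\|_F^2 .
\]

We first bound the mean $\Pi_t\mathcal T(I)$. Let $P$ be the projector of $\R^K$ onto the span of $\theta^*$ and the evaluation points. The matrix part $X$ of any element of the range of $\Pi_t$ satisfies $X=PXP$. Therefore
\[
|\Pi_t\mathcal T(I)|^2\le\frac{\|PBB^\top P\|_F^2}{4\sigma^2}+|Bk|^2\le\alpha(t+1).
\]

For the fluctuation, identify the range of $\Pi_t$ with $\R^t$, and consider the symmetric bilinear map
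\[
Q(\zeta,\zeta')=\alpha^{-1/2}\,\Pi_t\mathcal T\big((\zeta\zeta'^\top+\zeta'\zeta^\top)/2\big).
\]
It satisfies $|Q(\zeta,\zeta')|\le|\zeta||\zeta'|$, and each of its $t$ coordinates is a bilinear form of Frobenius norm at most one. Let $\Xi'$ be an independent copy of $\Xi$. The difference $Q(\Xi,\Xi)-Q(\Xi',\Xi')=Q(\Xi+\Xi',\Xi-\Xi')$ has the law of $2Q(\Xi,\Xi')$. By Jensen's inequality, the $L^r$ norm of $Q(\Xi,\Xi)-\E Q(\Xi,\Xi)$ is at most twice that of $Q(\Xi,\Xi')$.

Let $A(\zeta')$ be the matrix of $Q(\cdot,\zeta')$. Given $\Xi'$, (F1) bounds the $L^r$ norm of $Q(\Xi,\Xi')$ by $\|A(\Xi')\|_F+C\sqrt r\,\|A(\Xi')\|$. These two norms have mean at most $\sqrt t$, and they are respectively $\sqrt t$-Lipschitz and $1$-Lipschitz in $\Xi'$. A second use of (F1) gives the unconditional bound $C(\sqrt{rt}+r)$. Adding the mean, we obtain $(\E|\Pi_tS_j|^r)^{1/r}\le C\sqrt\alpha\,(\sqrt{rt}+r)$. Markov's inequality concludes the proof.
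\end{IEEEproof}

The next result shows that a similar estimate holds for the last link when the points are chosen adaptively.

\begin{proposition}\label{prop:adapt}
Consider one anchored instance, with $\theta^*$ fixed and $|\theta^*|^2\le2K$. For every adaptive strategy and every $1\le t\le q$,
\begin{equation}
\Pr\big(|\Pi_tS_{m+1}|^2>2C_0\alpha\ell^4t\big)\le d^{-8}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
We may assume that the strategy is deterministic. Let $S=\sum_{j=1}^{m+1}S_j$. After Gram-Schmidt orthonormalization, the answers are equivalent to $z_s=\langle U_s,W+S\rangle$, where the $U_s$ are orthonormal and $U_s$ depends only on $z_1,\dots,z_{s-1}$. Given $\Xi$ and the earlier answers, $z_s$ has law $\mathcal N(\langle U_s,S\rangle,1)$.

Set $\kappa=2C_0\alpha\ell^2t$, which is at most $1/24$ for large $d$, and
\[
r_j=\ell^2\max\{1,2^{2-j}t\},\qquad2\le j\le m+1 .
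\]
Then $r_2=t\ell^2$, $r_{m+1}=\ell^2$, and $r_j\le r_{j-1}\le2r_j$ for $j\ge3$. Moreover, $C_0\alpha r_j(t+r_j)\le\kappa r_j$.

Let $\tau$ be the first $s\le t$ such that $|\Pi_sS_j|^2>\kappa r_j$ for some $j\ge2$, with $\tau=\infty$ if there is none. Define
\[
A_j=\{\tau\le t,\ |\Pi_\tau S_j|^2>\kappa r_j\}\subseteq\{|\Pi_tS_j|^2>\kappa r_j\}.
\]
The event in the statement implies $\tau\le t$, so it suffices to bound $\sum_{j=2}^{m+1}\Pr(A_j)$.

\emph{1) The case $j=2$.} Let $R=d^{10}$. Since $\E|S|\le Cm\mu^2\sqrt K\le d$, we have $\Pr(|S|>R)\le d^{-9}$. The pointwise supremum of the densities $\mathcal N(u,1)$ over $|u|\le R$ has integral at most $1+R$. On $\{|S|\le R\}$, the density of $(z_1,\dots,z_t)$ given $\Xi$ is therefore at most $(1+R)^t$ times a probability density that does not depend on $\Xi$. Under the latter density, $\Pi_t$ is independent of $\Xi$, and Proposition \ref{prop:tail} applies. Hence
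\[
\Pr(A_2)\le d^{-9}+(1+R)^te^{-t\ell^2}\le2d^{-9}.
\]

\emph{2) The case $j\ge3$.} Let $S'=S_{j-1}+S_j+S_{j+1}$, with $S_{m+2}=0$. Let $\Pr_j$ be the law obtained by running the same strategy with $S-S'$ in place of $S$. The vector $S_j$ depends only on $u_{j-1},u_j,e_j$, and none of these enters $S-S'$. Under $\Pr_j$, the projector $\Pi_t$ is thus independent of $S_j$, and Proposition \ref{prop:tail} gives $\Pr_j(A_j)\le e^{-r_j}$.

Put $\delta_s=\langle U_s,S'\rangle\mathbf 1\{s<\tau\}$. This variable is determined by $\Xi$ and $z_1,\dots,z_{s-1}$. By the definition of $\tau$,
\[
\sum_{s\le t}\delta_s^2\le3\kappa(2r_j+r_j+r_j)\le r_j/2 .
\]
The event $A_j$ is determined by $\Xi$ and the answers preceding $\tau$. Consequently $\Pr(A_j)=\E_j[L\mathbf 1_{A_j}]$, where $L$ is the stopped likelihood ratio
\[
L=\exp\sum_{s\le t}\big(\delta_s\tilde z_s-\delta_s^2/2\big),\qquad\tilde z_s=z_s-\langle U_s,S-S'\rangle .
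\]
Under $\Pr_j$, each $\tilde z_s$ is standard Gaussian given $\Xi$ and the earlier answers. Hence $\exp\sum_s(2\delta_s\tilde z_s-2\delta_s^2)$ has mean one, and $\E_jL^2\le e^{r_j/2}$. The Cauchy-Schwarz inequality gives $\Pr(A_j)\le e^{-r_j/4}\le e^{-\ell^2/4}$.

The total is at most $2d^{-9}+me^{-\ell^2/4}\le d^{-8}$.
\end{IEEEproof}

\begin{proposition}\label{prop:tv}
For every algorithm making at most $q$ queries in the ratio experiment, the laws of its output in the free and anchored cases are within total variation $o(1)$, uniformly over algorithms.
\end{proposition}

\begin{IEEEproof}
Consider the anchored case. Once the algorithm's randomness and the other instances are fixed, the evaluations made on one instance form an adaptive strategy. Apply Proposition \ref{prop:adapt} to each of the at most $q$ instances and to each $t\le q$. With probability at least $1-q^2d^{-8}-2qe^{-cK}$, all the resulting bounds hold together.

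Number the evaluations across all instances, and let $\delta_s$ now be the contribution of the relevant $S_{m+1}$ to the $s$-th orthonormalized answer. There are at most $q$ evaluations in total. On the event above,
\[
\sum_s\delta_s^2\le\vartheta:=2C_0\alpha\ell^4q=o(1).
\]
Define a hybrid experiment in which $\delta_s$ is included in the answer only as long as $\sum_{i\le s}\delta_i^2\le\vartheta$. It coincides with the anchored experiment with probability $1-o(1)$. The free experiment omits every $\delta_s$, and the variables $\theta^*$ and $\Xi$ have the same law in all three experiments. By the chain rule, the Kullback-Leibler divergence of the hybrid from the free experiment is at most $\vartheta/2$. Pinsker's inequality concludes the proof.
\end{IEEEproof}

\subsection{The lower bound}

It remains to pass from density ratios to exact values of a normalized joint density. We do this by replacing the data with random labels that carry random weights.

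\begin{theorem}\label{thm:opt}
For all sufficiently large $\Lambda$, every algorithm that matches the TBCRB on $\mathcal C(\Lambda)$ to accuracy $1/100$ needs at least $\Lambda/(\ln\Lambda)^{11}$ queries in the worst case. This remains true if the algorithm is only required to succeed on models whose posteriors are all strongly log-concave.
\end{theorem}

\begin{IEEEproof}
Take the largest $d$ such that $5K\le\Lambda$. Then $\Lambda/(\ln\Lambda)^{11}=O(d/\ell^{10})$, which is less than $q$ for large $\Lambda$. Suppose that some algorithm matches the TBCRB with $q$ queries.

\emph{1) A random model.} We use two further parameters $b$ and $N$. Once $d$ is fixed, $b$ is taken large, and then $N$ is taken large. In the free or the anchored case, draw independent data sets $D_1,\dots,D_N$ and independent variables $G_1,\dots,G_N\sim\mathcal N(0,b^2)$. Draw distinct labels $x_0,\dots,x_N$ uniformly from $\{1,\dots,N^2\}$. Set
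\[
w_i=\frac{1-d^{-2}}N\,e^{G_i-b^2/2}\,\mathbf 1\{D_i\in\mathcal G\},\qquad p(x_i,\theta)=w_i\,p_{D_i}(\theta)\quad(1\le i\le N).
\]
Give the remaining mass $w_0=1-\sum_{i\ge1}w_i$ to the label $x_0$, with posterior $\mathcal N(0,I/(50m))$. If $w_0<0$, give all the mass to $x_0$ instead. By the law of large numbers, as $N\to\infty$, $w_0$ converges to $1-(1-d^{-2})\Pr(\mathcal G)$. This limit lies in $[d^{-2},2d^{-2}]$.

Multiply the parameter by $\sqrt{m/4}$. This known rescaling does not affect the information in the queries. By Proposition \ref{prop:model}, the rescaled model always belongs to $\mathcal C(\Lambda)$ and has strongly log-concave posteriors. In the anchored case, $\MMSE_{11}\le1/200$. In the free case, $\TBCRB_{11}\ge1/50$ with probability $1-o(1)$. Since $1/50-1/100>1/200$, the laws of the output in the two cases are at total variation at least $1/3-o(1)$.

\emph{2) Simulation from the ratio experiment.} We return to the unscaled parameter, and draw the answers to $q$ sample queries in advance. With probability $1-o(1)$, we have $w_0\ge0$ and the samples have distinct labels other than $x_0$. Compare the law of the sampled triples $(G_i,D_i,\theta^*)$, restricted to this event, with the following reference law: the pairs $(\theta^*,D_i)$ are independent instances, and the $G_i$ are independent of them and of each other, with law $\mathcal N(b^2,b^2)$. The density of $\mathcal N(b^2,b^2)$ with respect to $\mathcal N(0,b^2)$ is $e^{G-b^2/2}$. The restricted law thus has density at most
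\[
N(N-1)\cdots(N-q+1)/N^q\le1
\]
with respect to the reference law. The unrestricted law is therefore within total variation $o(1)$ of the reference law.

The labels are independent of all the other variables. The probability that the algorithm ever evaluates at one of $x_0,\dots,x_N$ before sampling it is $O(q/N)$. Outside this event, evaluations at unsampled labels return zero.

At a sampled label, an evaluation returns
\[
\frac{1-d^{-2}}N\,e^{-b^2/2}\,\exp\big(G_i+\ln p_{D_i}(\theta^*)\big)\,\frac{p_{D_i}(\theta)}{p_{D_i}(\theta^*)}.
\]
Under the reference law, replacing $G_i+\ln p_{D_i}(\theta^*)$ by $G_i$ changes its joint law with the instance by at most $\E\min\{1,|\ln p_D(\theta^*)|/b\}$ in total variation. For large $b$, this is less than $d^{-2}$.

After these replacements, every answer can be generated from at most one query of the ratio experiment, together with independent labels and Gaussian variables. The total error is $o(1)$. By Proposition \ref{prop:tv}, the two laws of the output are within total variation $o(1)$, which contradicts the first step.
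\end{IEEEproof}

\section{Concluding remarks}\label{sec:end}

With access to joint samples and joint density values, the TBCRB is exponentially expensive to evaluate on $\mathcal C(\Lambda)$, as is the MMSE. Its gain over the BCRB can nevertheless be obtained cheaply, because a stationary Metropolis chain moves almost as far as the posterior Fisher information predicts, whether or not it mixes. At accuracy $1/100$ and for large $\Lambda$, the worst-case number of queries needed to match the TBCRB lies between $\Lambda/(\ln\Lambda)^{11}$ and $C\Lambda\ln\Lambda$.

Some questions are not settled here. The example of Section \ref{sec:opt} has dimension of order $\Lambda$, and fewer queries may suffice when $K$ is much smaller than $\Lambda$. Theorem \ref{thm:opt} does not cover queries that return a full gradient. The dependence on the accuracy in Theorem \ref{thm:alg} has not been optimized. Finally, Theorem \ref{thm:cov} and Proposition \ref{prop:ww} hold for any square-integrable function of the parameter, whereas the results on the TBCRB concern the parameter itself.

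\end{document}
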